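# The Exact Cost of Partial Observation in Optimal Transport Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal transport regression model of Ghodrati and Panaretos when $N$ covariate/response pairs of distributions on $[0,1]$ are seen only through $n$ draws from each distribution. The regression map and the error maps are assumed $B$-Lipschitz for a fixed $B>1$. For $3\le\log N\le n^{1/6}$, we show that the minimax root mean squared error is of exact order
$$N^{-1/3}+\frac{1}{(n\log N)^{1/4}\,(\log\log N)^{3}}.$$
For larger $N$ we determine the error up to a factor $(\log n)^3$, and for fixed $n$ we show that the regression map is not identifiable. The iterated logarithm comes from an uncertainty principle, which governs how sparse the support of a signed measure with many vanishing moments can be.

## 1. Introduction

In distributional data analysis the objects of study are probability measures, but what is recorded is usually a finite sample from each of them. There are therefore two sample sizes: the number $N$ of measures and the number $n$ of draws per measure. Methods based on the Wasserstein metric [12] act on quantile functions, which depend non-linearly on the measures. Replacing each measure by an estimate then creates a bias that does not average out as $N$ grows.

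For regression of one distribution on another, Chen, Lin and Müller [7] proposed a linear model between tangent spaces. Ghodrati and Panaretos [8] instead link the response to the covariate by a monotone map, followed by a random monotone error. With fully observed measures their estimator converges at rate $N^{-1/3}$, which they later showed to be optimal using point mass covariates [9]. With sampled measures and Lipschitz maps, their bound is $N^{-1/3}+r_n^{-1/2}$, where $r_n^{-1}$ is the Wasserstein error of the estimated measures [8, Theorem 3.9]. The same Lipschitz condition is invoked for sampled data in the recent extension [6]. Without further assumptions on the measures, this bound is at best $N^{-1/3}+n^{-1/8}$. We know of no lower bound in terms of $n$ for this class of models.

More is known about the Fréchet mean. Peng et al. [13] showed that it is not identifiable when $n$ is bounded. Bourarach, Heck and Patilea [4], in the work closest to ours, found its minimax rate. Over arbitrary distributions it is $N^{-1/2}+n^{-1/2}+(n\log N)^{-1/4}$, and over Hölder densities bounded away from zero it improves by a power of $n$. One might expect Lipschitz maps to bring a similar improvement in regression.

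In this paper we show that they bring only a power of $\log\log N$, and we identify that power. Under the Lipschitz assumption of [8], and for $3\le\log N\le n^{1/6}$, the minimax rate is
$$N^{-1/3}+(n\log N)^{-1/4}(\log\log N)^{-3}.$$
The second term cannot be improved even when the covariate is a single known measure. The rate is attained with random covariates of unknown law that are themselves only sampled. For $\log N>n^{1/6}$ our upper and lower bounds differ by a factor $(\log n)^3$.

We rely on the duality between moment matching and polynomial approximation [5, 11]. In binomial mixtures this duality is known to produce the resolution $(n\log N)^{-1/2}$ [15, 17]. The new difficulty is that Lipschitz errors force the matched measures to live on a sparse set. This leads to finite, quantitative questions of the kind studied for spectral gaps by Beurling, Benedicks [1, 2] and Poltoratski [14]. Their work motivates Lemmas 3.3 and 3.6, which we prove directly.

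## 2. Background and Notation

Let $\Omega=[0,1]$. For a probability measure $\mu$ on $\Omega$ we write $F_\mu$ for its distribution function and $q_\mu$ for its quantile function. The Wasserstein distance is $d_{\mathcal W}(\mu,\nu)=\|q_\mu-q_\nu\|_{L^2(0,1)}$. If $T$ is continuous and non-decreasing, the push-forward $T\#\mu$ has quantile function $T\circ q_\mu$.

Fix $B>1$, and let $\mathcal T_B$ be the set of non-decreasing $B$-Lipschitz maps $\Omega\to\Omega$. In [8] this class is defined by a bound on the derivative, which is then used as a Lipschitz condition. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $B$. We write $|E|$ for the Lebesgue measure of a set and $\|\sigma\|$ for the total variation norm of a signed measure. With an integer $k$ we always associate
$$J=\log k,\qquad \Lambda=\lfloor k^{1/3}\rfloor .$$

Let $\kappa$ be the probability density proportional to $\{\sin(x/4)/x\}^4$, which has a finite second moment, and put $\kappa_R(x)=R\kappa(Rx)$. If $|f|\le M$, then $g=f*\kappa_R$ is entire of exponential type at most $R$ and bounded by $M$ on $\mathbb R$. By the Phragmén–Lindelöf and Bernstein inequalities [3],
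$$|g(x+iy)|\le Me^{R|y|},\qquad |g^{(j)}(x)|\le MR^j,\qquad x,y\in\mathbb R. \tag{1}$$

## 3. Regression with Partially Observed Distributions

### 3.1. The Model and the Minimax Risk

The model of [8] consists of independent and identically distributed pairs
$$\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N,$$
where the error map $T_{\epsilon_i}$ is independent of $\mu_i$ and satisfies $E\{T_{\epsilon_i}(x)\}=x$ on $\Omega$.

**Assumption 3.1.** The covariate $\mu_i$ is almost surely absolutely continuous.

**Assumption 3.2.** $T_0\in\mathcal T_B$, and $T_{\epsilon_i}\in\mathcal T_B$ almost surely.

Thus $S_i=T_{\epsilon_i}\circ T_0$ is a random non-decreasing $B^2$-Lipschitz map with mean $T_0$. Given the measures, we observe independent draws $X_{i1},\dots,X_{in}\sim\mu_i$ and $Y_{i1},\dots,Y_{in}\sim\nu_i$. With $Q(A)=E\{\mu_i(A)\}$, the minimax risk is
$$\mathcal R(N,n)=\inf_{\hat T}\ \sup\ \big(E\|\hat T-T_0\|^2_{L^2(Q)}\big)^{1/2},$$
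where the supremum is over all models satisfying Assumptions 3.1 and 3.2. Put
$$\ell=\max\{3,\min(\log N,n)\},\qquad \delta(N,n)=(n\ell)^{-1/4}(\log\ell)^{-3}.$$

### 3.2. The Lower Bound and Non-Identifiability

The lower bound rests on a signed measure that has $2k$ vanishing moments and a substantial isolated atom, yet is carried by about $(\log k)^3$ unit intervals.

**Lemma 3.3 (Sparse Moment Matching).** *There is an absolute constant $C_1$ such that, for all large $k$, some finitely supported signed measure $\sigma$ on $[-C_1k,C_1k]$ has the following properties:*

1. *$\int t^j\,d\sigma(t)=0$ for $0\le j\le 2k$;*
2. *$\sigma(\{0\})=1$, the support of $\sigma$ has no other point in $(-1,1)$, and $\|\sigma\|\le C_1$;*
3. *$|\operatorname{supp}\sigma+[0,1]|\le C_1J^3$.*

**Theorem 3.4 (Lower Bound).** *For all $N,n\ge1$,*
$$\mathcal R(N,n)\gtrsim N^{-1/3}+\delta(N,n).$$
*The bound $\delta(N,n)$ already holds when all covariates equal one known measure, which depends on $(N,n)$ and has density at most $C$. Moreover, for every $n\ge3$ there are two models with the same deterministic covariate that give the observations the same law for every $N$, and whose regression maps are at distance at least $c\,n^{-1/2}(\log n)^{-3}$ in $L^2(Q)$.*

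### 3.3. Construction of the Estimator

For a non-empty finite set $\Theta\subset\mathbb Z$ and $i\in\{1,2,3\}$, let $K_i$ be the largest size of a subset of $\Theta$ whose pairwise distances all lie in $[\Lambda^{i-1},\Lambda^i]$. Define
$$K(\Theta)=\min(K_1,K_2,K_3)\ge1 .$$
The first lemma below is useful when $K(\Theta)$ is large, and the second when it is small.

**Lemma 3.5 (Dominated Translates).** *Let $k\ge8$. Let $(v_l)$ and $(m_l)$ be non-negative, finitely supported sequences on $\mathbb Z$, with $v_l\le m_{l-t}$ for all $l$ and all $t\in\Theta$. Then*
$$\|v\|_2\lesssim \|m\|_1/K(\Theta).$$

**Lemma 3.6 (Approximation on Sparse Sets).** *There is an absolute constant $c_1>0$ such that the following holds for all large $k$. Let $\Theta\subset\mathbb Z\cap[-k,k)$ be non-empty, and put*
$$R=c_1\max\{1,J^3/K(\Theta)\}^2. \tag{2}$$
*Let $g$ be entire and real on $\mathbb R$, with $|g(x+iy)|\le Me^{R|y|}$. Then there is a real polynomial $P$ of degree at most $k$ with*
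$$|P-g|\le M/k\ \text{ on }\Theta+[0,1],\qquad |P|\le Me^k\ \text{ on }[-k,k].$$

We now define the estimator for large $N$. Since constants are immaterial, suppose that there are $2n$ draws from each measure. Call the first $n$ the *pilot* sample and the others the *reserve*. Let $x_{i1}\le\dots\le x_{in}$ and $y_{i1}\le\dots\le y_{in}$ be the ordered pilot samples. From the data on pair $i$ we construct surrogates $Z_{ij}$ for the unobserved values $S_i(x_{ij})$, and we set
$$\hat T\in\operatorname*{argmin}_{T\in\mathcal T_B}\ \sum_{i=1}^N\sum_{j=1}^n\{T(x_{ij})-Z_{ij}\}^2. \tag{3}$$

Drop the index $i$. If $N\le n^{3/4}$, take $Z_j=y_j$. Otherwise let
$$k=\lfloor(\log N)/20\rfloor,\qquad d=\lceil30\sqrt{n/k}\,\rceil,$$
and cut $\{1,\dots,n\}$ into blocks of $kd$ consecutive indices, the last possibly shorter. Put $(x_j,y_j)=(-1,0)$ for $j\le0$, and $(x_j,y_j)=(2,1)$ for $j>n$. For the block with first index $a$, write
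$$u_j=(j-a)/d,\qquad x(u)=x_{\lfloor a+du\rfloor},\qquad y(u)=y_{\lfloor a+du\rfloor}.$$
We will show that $S(x_j)$ is close to $y(u_j+\theta)$ throughout the block, for a single unknown shift $\theta$. Each block is processed in three steps.

*Step 1: admissible shifts.* Define
$$v_l=y(l+1)-y(l)\quad(-3k\le l<3k),\qquad m_l=B^2\{x(l+2)-x(l-2)\}\quad(|l|\le4k),$$
with all other terms zero. Let $M=\|m\|_1$ and
$$\Theta=\{t\in\mathbb Z\cap[-k,k):\ v_l\le m_{l-t}\text{ for all }l\}.$$
If $\Theta$ is empty, set $Z_j=0$ on the block and stop.

*Step 2: polynomials.* Let $y^\circ=y-y(-3k)$ on $[-3k,3k]$, extended to $\mathbb R$ by its values at the two endpoints. Then $0\le y^\circ\le\|v\|_1\le M$. Put $g=y^\circ*\kappa_R$, with $R$ given by (2). For each $j$ in the block, (1) allows us to apply Lemma 3.6 to $g(u_j+\cdot)$. Write the resulting polynomial as $P_j(t)=\sum_{l=0}^kc_{jl}(t/k)^l$. For definiteness, take the one whose coefficient vector has least Euclidean norm.

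*Step 3: unbiased evaluation.* Break ties among the $Y$'s by independent uniform labels. From the reserve, form $k$ disjoint groups, each with $\lfloor n/k\rfloor$ draws from $\mu$ and as many from $\nu$. For group $h$, let
$$\hat\theta_h=\frac{n+1}{d}\big(\text{proportion of its $X$'s below }x_a-\text{proportion of its $Y$'s below }y_a\big),$$
and set
$$Z_j=y(-3k)+\sum_{l=0}^kc_{jl}\prod_{h=1}^l\frac{\hat\theta_h}{k}.$$

### 3.4. The Minimax Rate of Convergence

**Theorem 3.7 (Exact Rate).** *Under Assumptions 3.1 and 3.2, if $3\le\log N\le n^{1/6}$, then*
$$\mathcal R(N,n)\asymp N^{-1/3}+(n\log N)^{-1/4}(\log\log N)^{-3}.$$
*For $N$ larger than an absolute constant, the estimator (3) attains this rate.*

Theorems 3.4 and 3.7 show how many draws make partial observation costless in order of magnitude.

**Corollary 3.8.** *Let $N\to\infty$ and $n=n(N)$. Then $\mathcal R(N,n)=O(N^{-1/3})$ if and only if*
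$$\liminf_{N\to\infty}\ \frac{n\,\log N\,(\log\log N)^{12}}{N^{4/3}}>0 .$$

When $N$ is extremely large, a simpler estimator comes within a logarithmic factor of Theorem 3.4. We have not determined the exact order in this range.

**Proposition 3.9.** *If $n\ge3$ and $\log N>n^{1/6}$, then $\mathcal R(N,n)\lesssim(n\ell)^{-1/4}\le\delta(N,n)(\log n)^3$.*

### 3.5. Interpretation and Comparison

Moving mass of order $n^{-1/2}$ across a gap in the support cannot be reliably detected from $n$ draws, and it changes a measure by order $n^{-1/4}$ in $d_{\mathcal W}$. So Assumption 3.1 allows no uniform rate better than $r_n=n^{1/4}$. The bound of [8] then needs $n\gtrsim N^{8/3}$ to reach $N^{-1/3}$. Corollary 3.8 halves this exponent and shows that it can be lowered no further.

The iterated logarithm can be understood as follows. With $k\asymp\log N$, moments resolve the location of a feature of $q_\nu$ on the scale $s=(nk)^{-1/2}$. A steep rise of height $a$ whose location is unresolved costs $a\sqrt s$ in $L^2$. Without Assumption 3.2 one can take $a\asymp1$, which gives the term $(n\log N)^{-1/4}$ of [4].

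Under Assumption 3.2, $q_\nu$ can rise steeply only where $q_\mu$ does. Since $q_\mu$ rises by at most one in total, there are only about $1/a$ possible sites. Lemma 3.3 says that $(\log k)^3$ well-placed sites are enough to hide the rise. Lemma 3.6 says that with fewer sites the resolution improves by more than the height does. Lemma 3.5 shows that using many rises at once does not help. The worst case is therefore $a\asymp(\log k)^{-3}$.

**Remark 3.10 (Scope).** These are worst-case statements. The covariate densities in the lower bound are not bounded away from zero uniformly in $(N,n)$, so faster rates under additional regularity are not excluded. The estimator (3) is designed to attain the exact order, and its constants are not intended for practical use.

## 4. Proofs

**Proof of Lemma 3.3.** Let $\alpha=1/J$ and $\varepsilon=c_0/J^2$, with $c_0$ a small absolute constant. Partition $\{1,\dots,k\}$ from the left into runs, where the run starting at $a$ consists of the indices in $[a,(1+\varepsilon)a]$. There are $O(J/\varepsilon)=O(J^3)$ runs. For $j$ in the run starting at $a$, put
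$$\xi_j=a+(j-a)/k,\qquad \lambda_j=\xi_j^{1+\alpha}.$$
Then $j/(1+\varepsilon)\le\xi_j\le j$ and $|\xi_i-\xi_j|\ge|i-j|/k$. Also $1\le\lambda_j\le ek$, and the $\lambda_j$ of one run lie in an interval of length $2e$.

We claim that
$$\Pi_j:=\prod_{1\le i\le k,\ i\ne j}\big|1-\lambda_j^2/\lambda_i^2\big|\ge\tfrac13 . \tag{4}$$
The product formula for the sine gives $\prod_{i\ge1,\,i\ne j}|1-j^2/i^2|=1/2$, and omitting the factors with $i>k$ increases this product. Let $\varrho_i$ be the ratio of $|1-\xi_j^2/\xi_i^2|$ to $|1-j^2/i^2|$.

For $i>2j$ we have $\varrho_i\ge1-4\varepsilon j^2/i^2$, so these terms contribute at least $-C\varepsilon j$ to $\sum\log\varrho_i$. For $i\le2j$ we have
$$(1+\varepsilon)\varrho_i\ge\frac{|\xi_i-\xi_j|}{|i-j|}\ge\max\Big\{\frac1k,\ 1-\frac{2\varepsilon j}{|i-j|}\Big\}.$$
Use the first bound for the at most $8\varepsilon j$ indices with $0<|i-j|<4\varepsilon j$, and the second for the others. Altogether,
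$$\sum_{i\neq j}\log\varrho_i\ge-C\varepsilon jJ=-Cc_0\alpha j .$$

Next, $|1-x^{1+\alpha}|\ge\max(1,x)^\alpha|1-x|$ for $x>0$, and $\xi_j/\xi_i\ge3/2$ for $i\le j/2$. Passing from $\xi$ to $\lambda$ therefore multiplies the product by at least $(3/2)^{\alpha(j-1)}$. If $Cc_0\le\log(3/2)$, we obtain $\Pi_j\ge\frac12(3/2)^{-\alpha}$, which proves (4).

Add the node $\lambda_0=1/2$. Lagrange interpolation gives $p(0)=\sum_{j=0}^kw_jp(\lambda_j^2)$ for all polynomials $p$ of degree at most $k$, where
$$w_j=\prod_{0\le i\le k,\ i\ne j}(1-\lambda_j^2/\lambda_i^2)^{-1}.$$
Since $\lambda_i\ge\max(1,i/2)$ for $i\ge1$, the weight $w_0$ is bounded. By (4), $|w_j|\le3/(4\lambda_j^2-1)\lesssim j^{-2}$ for $j\ge1$. The symmetric measure
$$\sigma=\delta_0-\tfrac12\sum_{j=0}^kw_j(\delta_{2\lambda_j}+\delta_{-2\lambda_j})$$
has all the stated properties. ∎

**Proof of Theorem 3.4.** Let $k=\max(k_0,\lceil\ell\rceil)$ for a large absolute constant $k_0$, and take $\sigma$ from Lemma 3.3. Put $s=c/\sqrt{nk}$. Since $k\le k_0n$, we can choose $c\le1$ so that
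$$H:=(C_1k+1)s\le\min\Big\{\tfrac14,\ \tfrac1{10}\sqrt{k/n}\Big\}.$$
For $t\in\operatorname{supp}\sigma$ let $I_t=[\frac12+st,\frac12+st+s]\subset[\frac14,\frac34]$. Let $I$ be the union of these intervals, so that $s\le|I|\le C_1sJ^3$. Fix $\gamma\in(0,\frac12)$ with $(1-\gamma)^{-2}<B$.

*The two models.* The covariate is the measure $\mu$ on $[0,\gamma]$ with quantile function
$$q(p)=\frac\gamma2\Big(p+\frac{|I\cap[0,p]|}{|I|}\Big).$$
Its density is at most $2/\gamma$. Put $a=\gamma s/(2|I|)\ge\gamma/(2C_1J^3)$. Let $q_t$ be the continuous function with $q_t(0)=0$ that rises linearly by $\gamma/8$ to the left of $I_t$, by $a$ on $I_t$, and by $\gamma/8$ to the right of $I_t$.

Its slope is at most $\gamma/2$ off $I_t$ and equals $\gamma/(2|I|)$ on $I_t$. Hence $q_t'\le q'$, and $S_t=q_t\circ q^{-1}$ is increasing and 1-Lipschitz on $[0,\gamma]$. Extend $S_t$ linearly on $[\gamma,1]$ so that $S_t(1)=1$. It is then $(1-\gamma)^{-1}$-Lipschitz on $\Omega$.

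The positive and negative parts of $\sigma$ have equal mass. Let $\pi_\pm$ be these parts, normalised to be probability measures. In model $\pm$, let $S$ be the identity with probability $1-\gamma$, and otherwise let $S=S_t$ with $t\sim\pi_\pm$. Define
$$T_\pm=E(S),\qquad T_\epsilon=S\circ T_\pm^{-1}.$$
The map $T_\pm$ is a bijection of $\Omega$ with slopes in $[1-\gamma,(1-\gamma)^{-1}]$. So $T_\pm$ and $T_\epsilon$ belong to $\mathcal T_B$, and $E\{T_\epsilon(x)\}=x$. Both models are admissible.

*Separation.* We have $(T_+-T_-)\circ q=\gamma\int q_t\,d(\pi_+-\pi_-)(t)$. No $I_t$ with $t\ne0$ meets the interior of $I_0$. On $I_0$ this function is therefore affine, with slope at least $\gamma\{a/(C_1s)-\gamma\}$. As $s\le k^{-1/2}$, the slope is $\gtrsim a/s$ once $k_0$ is large. Thus
$$\|T_+-T_-\|^2_{L^2(\mu)}\gtrsim a^2s\gtrsim J^{-6}(nk)^{-1/2}\asymp\delta(N,n)^2 .$$

*Indistinguishability.* The measure $\nu^t=S_t\#\mu$ is a mixture of three uniform laws that do not depend on $t$, with weights $(\frac12+st,\ s,\ \frac12-s-st)$. So $d\nu^t/d\nu^0=1+st\varphi$, where $\int\varphi\,d\nu^0=0$ and $V=\int\varphi^2d\nu^0\le6$.

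Let $L_t$ be the likelihood ratio of $n$ draws from $\nu^t$ with respect to $n$ draws from $\nu^0$. Under the latter law, $E(L_tL_{t'})=(1+Vs^2tt')^n$. By the vanishing moments and $nH^2\le k/100$,
$$E\Big\{\int L_t\,d(\pi_+-\pi_-)\Big\}^2=\sum_{2k<j\le n}\binom njV^j\Big\{\int(st)^jd(\pi_+-\pi_-)\Big\}^2\le4\sum_{j>2k}\Big(\frac{6enH^2}{j}\Big)^j\le e^{-4k}.$$
The $X$'s and the identity component of $S$ have the same law in both models. If $k\ge\log N$, the total variation distance between the two laws of the data is at most $Ne^{-2k}/2\le1/2$. Otherwise $k\ge n$, the first sum is empty, and the laws coincide. Le Cam's two-point bound [16, Theorem 2.2] gives $\mathcal R\gtrsim\delta(N,n)$. Taking $\ell=n$ gives the last assertion of the theorem.

*The term $N^{-1/3}$.* The construction in [9] uses point masses and Gaussian errors, so we give one that satisfies our assumptions. Cut $[\frac13,\frac23]$ into $m$ equal cells, and let $\mu$ be uniform on the middle half of a uniformly chosen cell $j$. Let $b_j$ be the trapezoidal function equal to one on that middle half and to zero outside the cell. For $\omega\in\{0,1\}^m$ put
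$$T_\omega(x)=x+\frac\beta m\sum_j\omega_jb_j(x),\qquad T_\epsilon(y)=y+\beta\zeta\min\{1,3y,3(1-y)\},$$
where $\zeta$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. These models are admissible for a small $\beta=\beta(B)$.

The response is the translate of $\mu$ by $\beta(\omega_j/m+\zeta)$. Changing one coordinate of $\omega$ therefore moves the law of $(\mu,\nu)$ by $O(m^{-3})$ in squared Hellinger distance. It moves $T_\omega$ by $\beta^2m^{-3}$ in squared $L^2(Q)$ distance. Assouad's lemma [16, Theorem 2.12] with $m=\lceil CN^{1/3}\rceil$ gives $\mathcal R^2\gtrsim m^{-2}$. ∎

**Proof of Lemma 3.5.** Let $A\subset\mathbb Z$ index the $p$ largest terms of $v$, and let $v_{(p)}$ be the smallest of them. For $0\le i\le3$, partition $\mathbb Z$ into the nested cells $[b\Lambda^i,(b+1)\Lambda^i)$, $b\in\mathbb Z$. For $z\in A$, let $n_i(z)$ be the number of points of $A$ in the level-$i$ cell containing $z$.

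Since $n_0(z)=1$ and $n_3(z)\le p$, each $z$ satisfies $n_i(z)\le p^{1/3}n_{i-1}(z)$ for some $i\in\{1,2,3\}$. Fix an $i$ that serves at least $p/3$ points. In each level-$i$ cell keep only the points of its most populated level-$(i-1)$ subcell. At least $p^{2/3}/3$ points remain. Now keep either the even or the odd level-$i$ cells, whichever hold more points.

This leaves a set $A'\subset A$ of at least $p^{2/3}/6$ points, with no pairwise distance in $[\Lambda^{i-1},\Lambda^i]$. Let $\Theta_i\subset\Theta$ be a set of $K_i$ points with all pairwise distances in that interval. The differences $z-t$, for $z\in A'$ and $t\in\Theta_i$, are then distinct, and $m_{z-t}\ge v_{(p)}$. Hence
$$v_{(p)}\le6\,p^{-2/3}\,\|m\|_1/K(\Theta).$$
Square this inequality and sum over $p$. ∎

**Proof of Lemma 3.6.** We may take $M=1$. Write $\Theta^*=\Theta+[0,1]$. Choose $i$ with $K_i=K(\Theta)=:K$, and put $r=\Lambda^{i-1}$, so that $r\ge1$ and $r\Lambda\le k$. In the rest of this proof $i$ denotes the imaginary unit.

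*Duality.* Equip $C(\Theta^*)\times C([-k,k])$ with the norm $\max(\|f_1\|_\infty,e^{-k}\|f_2\|_\infty)$. Consider the distance from $(g,0)$ to the space of pairs $(P,P)$ with $\deg P\le k$. By the Hahn–Banach theorem it equals $\int g\,d\sigma$, for some real measures $\sigma$ on $\Theta^*$ and $\sigma'$ on $[-k,k]$ with
$$\|\sigma\|+e^k\|\sigma'\|\le1,\qquad\int P\,d(\sigma+\sigma')=0\quad\text{whenever }\deg P\le k .$$
It suffices to show that $\int g\,d\sigma\le1/k$. Assume $\sigma\ne0$, and let $F(z)=\int(z-t)^{-1}d\sigma(t)$.

Let $\tau(z)=\cos\{k\arccos(z/k)\}$ be the rescaled Chebyshev polynomial. Since $\{\tau(z)-\tau(t)\}/(z-t)$ is a polynomial in $t$ of degree less than $k$,
$$\tau(z)\int\frac{d(\sigma+\sigma')(t)}{z-t}=\int\frac{\tau(t)\,d(\sigma+\sigma')(t)}{z-t}.$$
For $4\le y\le k$ we have $|\tau(x+iy)|\ge\sinh\{k\operatorname{arsinh}(y/k)\}\ge e^{y/2}/3$. Therefore
$$|F(x+iy)|\le(3e^{-y/2}+e^{-k})/y\le e^{-y/2},\qquad4\le y\le k. \tag{5}$$
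We will use the sparsity of $\Theta$ to improve this to
$$|F(x_0\pm iy_0)|\le e^{-8Ry_0}\quad\text{for all }x_0\in\mathbb R,\qquad\text{where }y_0=r\sqrt\Lambda. \tag{6}$$
By symmetry it is enough to treat the plus sign. If $K>J^3$, then (6) follows from (5) provided $c_1\le1/16$. So assume $K\le J^3$.

*Rescaling.* Fix $x_0$ and define
$$W(z)=-r^{-1}\log|F(x_0+r(z+i))|.$$
This function is superharmonic off the singular set $\{(t-x_0)/r-i:t\in\Theta^*\}$, and non-negative at distance at least one from that set. In particular $W\ge0$ on the closed upper half-plane. By (5), $W(z)\ge\operatorname{Im}z/2$ for $3\le\operatorname{Im}z\le\Lambda-1$.

A maximal $r$-separated subset of $\Theta\cap[x_0-r\Lambda/2,x_0+r\Lambda/2]$ has at most $K$ elements. So there are at most $K$ real points $p_j$ such that each singular point with $|\operatorname{Re}z|\le\Lambda/4$ is within distance 3 of some $p_j$. Consequently $W$ is superharmonic and non-negative on $\{|z|\le\Lambda/8\}$ outside the *obstacles* $\{|z-p_j|<4\}$.

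Let $D$ range over the powers of two in $[\sqrt\Lambda,\Lambda/24]$. For large $k$ there are at least $J/5$ of them. With $D'$ in the same range, put
$$b_D=D^{-2}\int_D^{2D}W(x)\,dx,\qquad\Sigma_D=1+\sum_{D'\ge D}b_{D'},$$
an empty sum being zero. In the upper half-plane $W$ dominates the Poisson integral of its boundary values. For $|z|\le3D$ and $D'\ge D$, the Poisson kernel is at least $\operatorname{Im}z/(25\pi D'^2)$ on $[D',2D']$. Averaging the resulting bound with $W(z)\ge\operatorname{Im}z/2$ gives
$$W(z)\ge\Sigma_D\operatorname{Im}z/160,\qquad|z|\le3D,\quad\operatorname{Im}z\ge3. \tag{7}$$

*The gain at one scale.* Let $K_D$ be the number of $p_j$ in $[D/2,4D]$. Since $\sum_DK_D\le4K$, at least $J/10$ values of $D$ satisfy $K_D\le40K/J$. Fix such a $D$, and let
$$\varepsilon=c_2\min(1,J^2/K),\qquad\rho=\varepsilon D,\qquad\lambda=\rho\Sigma_D/320,$$
with $c_2\le1/6$ a small absolute constant. As $\varepsilon\ge c_2/J$, we have $\log\rho\ge J/8$ for large $k$.

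Take $x\in[D,2D]$ and consider the disc $|z-x|\le\rho$. By (7), $W\ge\lambda$ on the boundary arc where $\operatorname{Im}z\ge\rho/2$. Let $\omega$ be the harmonic measure of this arc in the disc, so that $\omega(x)=1/3$.

Only obstacles with $|p_j-x|\le3\rho$ can meet the disc, and these have $p_j\in[D/2,4D]$. For each of them, the function
$$G_j(z)=\frac{\log(4\rho/|z-p_j|)}{\log\rho}$$
is harmonic off $p_j$, non-negative on the disc, and at least one on its obstacle. So $W+\lambda\sum_jG_j-\lambda\omega$ is superharmonic on the disc with the obstacles removed, and non-negative on the boundary of that region. The minimum principle gives
$$W(x)\ge\lambda\Big\{\frac13-\sum_{p_j\in[D/2,4D]}\frac{\log_+(4\rho/|x-p_j|)}{\log\rho}\Big\}.$$
This also holds when $x$ lies in an obstacle, since the right side is then negative.

Integrate over $[D,2D]$, using $\int_{\mathbb R}\log_+(4\rho/|x|)\,dx=8\rho$. For $c_2$ small enough,
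$$D^2b_D\ge\lambda D\Big(\frac13-\frac{2560\,\varepsilon K}{J^2}\Big)\ge\frac{\lambda D}6 .$$
Thus $b_D\ge\varepsilon\Sigma_D/1920$, and so $\Sigma_D\ge(1+\varepsilon/1920)\Sigma_{2D}$.

*Combining the scales.* This gain occurs at $J/10$ or more scales, and $\Sigma_D\ge\Sigma_{2D}$ at the others. Since $1\le J^3/K\le J^3$, the smallest $D$ satisfies
$$\Sigma_D\ge\exp\{c\min(J,J^3/K)\}\ge\exp\{c(J^3/K)^{1/3}\}\gtrsim(J^3/K)^2 .$$
Applying (7) at $z=i(\sqrt\Lambda-1)$ proves (6), if $c_1$ is small enough.

*Conclusion.* Let $L=e^{4Ry_0}$, which exceeds $2k$ for large $k$. By Cauchy's formula, $\int g\,d\sigma=(2\pi i)^{-1}\oint gF\,dz$ around the rectangle $|\operatorname{Re}z|\le L$, $|\operatorname{Im}z|\le y_0$. On the vertical sides $|F|\le2/L$. Hence
$$\int g\,d\sigma\lesssim e^{Ry_0}\big(Le^{-8Ry_0}+y_0/L\big)=(1+y_0)e^{-3Ry_0}.$$
Since $y_0\le k$ and $Ry_0\ge c_1\sqrt\Lambda$, this is $o(1/k)$. ∎

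To prove Theorem 3.7 we first reduce it to two properties of the surrogates. For a typical pair, let $\mathcal F$ be the $\sigma$-field generated by $\mu$, $S$ and the pilot sample with its labels. Write
$$Z_j=S(x_j)+\beta_j+\zeta_j,\qquad\beta_j=E(Z_j\mid\mathcal F)-S(x_j),\qquad E(\zeta_j\mid\mathcal F)=0 .$$

**Lemma 4.1.** *Let $e_1^2=E(n^{-1}\sum_j\beta_j^2)$ and $e_2^2=E\{(n^{-1}\sum_j|\zeta_j|)^2\}$. The estimator (3) satisfies*
$$E\|\hat T-T_0\|_{L^2(Q)}^2\lesssim N^{-2/3}+e_1^2+e_2N^{-1/2}.$$

*Proof.* The function $f=\hat T-T_0$ is $B$-Lipschitz and bounded by one. Let $Q_N$ be the empirical measure of all the $x_{ij}$, and let $\|\cdot\|_N$ be the corresponding empirical norm. Let $G$ be the signed measure with mass $(S_i-T_0)(x_{ij})/(Nn)$ at $x_{ij}$, and $G'$ the one with mass $\zeta_{ij}/(Nn)$ there. Comparing $\hat T$ with $T_0$ in (3) gives
$$\tfrac12\|f\|_N^2\le\int f\,dG+\int f\,dG'+\|f\|_N\|\beta\|_N. \tag{8}$$
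The pairs are independent, and $S_i$ has mean $T_0$ and is independent of the $x_{ij}$. So for every interval $A$,
$$E\{G(A)^2\}\le Q(A)/N,\qquad E\{(Q_N-Q)(A)^2\}\le Q(A)/N,\qquad E\{G'(A)^2\}\le e_2^2/N .$$

Cut $\Omega$ into $m=\lceil N^{1/3}\rceil$ equal intervals $A_l$. On each $A_l$, let $\bar f$ equal the value of $f$ at the left endpoint. Both $\|f\|_{L^2(Q)}$ and $\|\bar f\|_{L^2(Q)}$ are at most $\|f\|_N+\Delta$, where
$$\Delta=\frac{2B}m+\Big[\sum_l\big\{\sqrt{Q_N(A_l)}-\sqrt{Q(A_l)}\big\}^2\Big]^{1/2},\qquad E(\Delta^2)\lesssim m^{-2}+\frac mN .$$
Let $\chi^2=\sum_lG(A_l)^2/Q(A_l)$, with $0/0=0$, so that $E(\chi^2)\le m/N$. Integration by parts gives
$$\int f\,dG\le\|\bar f\|_{L^2(Q)}\,\chi+B\sum_l\int_{A_l}|G(A_l\cap(t,1])|\,dt,$$
$$\int f\,dG'\le|G'(\Omega)|+B\int_0^1|G'((t,1])|\,dt .$$
The last term of the first line has expectation at most $(B/m)\sum_l\{Q(A_l)/N\}^{1/2}\le B(mN)^{-1/2}$. The right side of the second line has expectation at most $(1+B)e_2N^{-1/2}$. Substitute these bounds in (8), and absorb the terms linear in $\|f\|_N$ into the left side. ∎

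**Proof of Theorem 3.7.** The lower bound is Theorem 3.4. For the upper bound we may assume that $N$ is large, and we use the convention of Section 3.3 that there are $2n$ draws.

Suppose first that $N\le n^{3/4}$, so that $Z_j=y_j$ and $e_2=0$. Given $(\mu,S)$, the sequences $(y_j)$ and $(S(x_j))$ are two independent ordered samples from $\nu$. The quantity $n^{-1}\sum|y_j-S(x_j)|$ is the $L^1$ distance between their empirical distribution functions. Hence $e_1^2\lesssim n^{-1/2}\le N^{-2/3}$, and Lemma 4.1 gives the result.

Now suppose that $N>n^{3/4}$. Then $k^6\le n\le e^{30k}$ and $N\ge e^{20k}$. Put $\eta=J^{-6}$. Since $\eta d/n\asymp\delta(N,n)^2$, it suffices to show that
$$e_1^2\lesssim\eta d/n,\qquad e_2\lesssim k\,18^k\,d/n. \tag{9}$$

*Uniform representation.* Transform each $X$ into $F_\mu(X)$, and each $Y$ with label $z$ into $F_\nu(Y-)+z\,\nu(\{Y\})$. Given $(\mu,S)$, the transformed draws are independent and uniform. Almost surely they are ordered in the same way as the labelled observations. Let $U_j$ and $V_j$ be the transformed pilot order statistics.

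Put $U_j=V_j=j/(n+1)$ for $j\notin\{1,\dots,n\}$. Extend $q_\mu$ by $-1$ on $(-\infty,0]$ and by $2$ on $[1,\infty)$. Extend $S$ linearly on $[-1,0]$ and $[1,2]$, with $S(-1)=0$ and $S(2)=1$. Then $S$ is still non-decreasing and $B^2$-Lipschitz, and
$$x_j=q_\mu(U_j),\qquad y_j=S\{q_\mu(V_j)\}\qquad\text{for all }j\in\mathbb Z. \tag{10}$$

For the block starting at $a$, define $\theta=(n+1)(U_a-V_a)/d$. Given $\mathcal F$, the $\hat\theta_h$ are independent, with mean $\theta$ and variance at most $k^2$. Expanding $P_j$ in Chebyshev polynomials gives $\sum_l|c_{jl}|\le3^{k+1}Me^k$. So whenever $\Theta$ is non-empty,
$$E(Z_j\mid\mathcal F)=y(-3k)+P_j(\theta),\qquad E\big[\{Z_j-y(-3k)\}^2\mid\mathcal F\big]^{1/2}\le3M\,9^k(1+|\theta|/k)^k. \tag{11}$$
Also $M\le4B^2\{x(5k)-x(-5k)\}$. These index ranges have bounded overlap between blocks, and therefore
$$\sum_{\text{blocks}}M\lesssim1. \tag{12}$$

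*A good event.* Let $\mathcal G\in\mathcal F$ be the event that, in every block, $|\theta|<k$ and
$$|(n+1)(U_j-U_a)-(j-a)|\le\eta d/4\qquad\text{for }|j-a|\le5kd, \tag{13}$$
and that the same holds with $V$ in place of $U$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(|U_a-a/n|\ge t)\le2e^{-2nt^2}$, and likewise for $V_a$. As $kd/(n+1)\ge15\sqrt{k/n}$, it follows that
$$P(|\theta|\ge tk)\le4e^{-112t^2k},\qquad t>0. \tag{14}$$

In (13) it is enough to consider $0\le j\le n+1$, since $(n+1)U_j-j$ vanishes for $j\le0$ and for $j\ge n+1$. For such $j\neq a$, the variable $|U_j-U_a|$ is distributed as the uniform order statistic of rank $|j-a|\le5kd$. Bernstein's inequality for binomial variables bounds the probability that (13) fails at $j$ by
$$2\exp(-c\eta^2d/k)\le2\exp(-cJ^{-12}k^{3/2}).$$
Since $n\le e^{30k}$, a union bound gives $P(\mathcal G^c)\lesssim e^{-80k}$.

By (14), $E\{(1+|\theta|/k)^{4k}\}\le E(e^{4|\theta|})\lesssim e^{4k}$. So (11) and the Cauchy–Schwarz inequality give, for every $j$,
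$$E\{(\beta_j^2+\zeta_j^2)1_{\mathcal G^c}\}=E\big[\{Z_j-S(x_j)\}^21_{\mathcal G^c}\big]\lesssim81^ke^{2k}e^{-40k}\le1/n. \tag{15}$$

*The true shift is admissible.* Work on $\mathcal G$ and fix a block. Note that $1/d\le\eta/4$ for large $k$. For $|u|\le5k$ and $j=\lfloor a+du\rfloor$, (13) yields
$$\Big|\frac{n+1}d(U_j-V_a)-(u+\theta)\Big|\le\frac\eta2,\qquad\Big|\frac{n+1}d(V_j-V_a)-u\Big|\le\frac\eta2 .$$
By (10) and monotonicity, for $|u|\le3k$,
$$y(u+\theta-\eta)\le S\{x(u)\}\le y(u+\theta+\eta), \tag{16}$$
$$S\{x(u-\theta-\eta)\}\le y(u)\le S\{x(u-\theta+\eta)\}. \tag{17}$$
Let $t=\lfloor\theta\rfloor$. By (17) and the Lipschitz property of $S$, for $-3k\le l<3k$,
$$v_l\le B^2\{x(l-t+2)-x(l-t-2)\}=m_{l-t}.$$
Hence $t\in\Theta$ and $\theta\in\Theta+[0,1]$. Combining Lemma 3.6, (11) and (16), we obtain for every $j$ in the block
$$|\beta_j|\le M/k+|g-y^\circ|(u_j+\theta)+y^\circ(u_j+\theta+\eta)-y^\circ(u_j+\theta-\eta). \tag{18}$$

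*The bias.* For all real $z$ and $s$ we have
$$\frac1d\sum_{j\in\mathbb Z}\{y^\circ(u_j+z+s)-y^\circ(u_j+z)\}^2\le\Big(|s|+\frac1d\Big)(2|s|+3)\|v\|_2^2. \tag{19}$$
To see this, write each square as a double integral against the measure $dy^\circ$, which gives mass $v_l$ to $(l,l+1]$. Two given points lie together in at most $d|s|+1$ of the intervals of integration, and in none if they are more than $|s|$ apart. It remains to note that $\sum_{|l-l'|\le|s|+1}v_lv_{l'}\le(2|s|+3)\|v\|_2^2$.

For the second term of (18), apply Jensen's inequality and integrate (19) against $\kappa_R(s)\,ds$, recalling that $R\ge c_1$. For the final difference, apply (19) with $s=2\eta$. This gives
$$\frac1d\sum_{j\in\text{block}}\beta_j^2\lesssim\frac{M^2}k+\Big(\frac1R+\frac1d+\eta\Big)\|v\|_2^2 .$$
Now $\|v\|_2\le M$, while Lemma 3.5 and (2) give
$$\frac{\|v\|_2^2}R\lesssim\frac{M^2}{\max\{K(\Theta),J^3\}^2}\le\eta M^2 .$$
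So the sum of $\beta_j^2$ over the block is $\lesssim\eta dM^2$. By (12) and (15), $e_1^2\lesssim\eta d/n+1/n\lesssim\eta d/n$.

*The fluctuation.* On $\mathcal G$, (11) gives $E(\zeta_j^2\mid\mathcal F)^{1/2}\le3M\,18^k$. Each block has at most $kd$ indices. Minkowski's inequality, (12) and (15) therefore give
$$e_2\lesssim18^kkd/n+n^{-1/2}\lesssim18^kkd/n .$$
This proves (9), and with it the theorem. ∎

**Proof of Proposition 3.9.** We estimate an absolute value through a polynomial, as in [5, 10]. Let $\Phi(T)=\frac12E\,d_{\mathcal W}^2(T\#\mu,\nu)=\frac12E\int(T-S)^2d\mu$. Since $S$ is independent of $\mu$ and has mean $T_0$,
$$\Phi(T)-\Phi(T_0)=\tfrac12\|T-T_0\|^2_{L^2(Q)} .$$
Write $T\{q_\mu(p)\}=T(0)+\int_0^1T'(x)1\{F_\mu(x)<p\}\,dx$ and $q_\nu(p)=\int_0^11\{F_\nu(y)<p\}\,dy$. Up to a term that does not depend on $T$,
$$\Phi(T)=\tfrac12E\{T(X)^2\}-T(0)E(Y)-\iint_{\Omega^2}T'(x)\,E\big[1-\max\{F_\mu(x),F_\nu(y)\}\big]\,dx\,dy .$$
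Use $\max(a,b)=(a+b+|a-b|)/2$, and integrate the first two terms by parts. This expresses $\Phi(T)$ through integrals of the three functions
$$P(X\le x),\qquad P(Y\le y),\qquad A(x,y)=E|F_\mu(x)-F_\nu(y)|,$$
against weights that are bounded uniformly over $\mathcal T_B$. Substitute estimates of these functions and minimise over $\mathcal T_B$. The squared $L^2(Q)$ error of the minimiser is at most a constant times the sum of the three $L^1$ errors. For the first two functions, empirical averages have expected error $O(N^{-1/2})$.

To estimate $A(x,y)$, let $R=\sqrt{n\ell}/11\le n/11$ and $g=\min(|\cdot|,1)*\kappa_R$. Let $P$ be the Taylor polynomial of $g$ of degree $n$ at zero. By (1), for $|t|\le1$ and $0\le j\le n$,
$$\frac{|P^{(j)}(t)-g^{(j)}(t)|}{j!}\le\frac{R^{n+1}}{j!\,(n+1-j)!}\le\frac{(2R)^{n+1}}{(n+1)!}\le2^{-n}.$$
In particular $\big|P(t)-|t|\big|\lesssim1/R$ on $[-1,1]$.

Given one pair $(\mu,\nu)$, the variables $D_j=1\{X_j\le x\}-1\{Y_j\le y\}$ are independent, with mean $t=F_\mu(x)-F_\nu(y)$ and variance at most one. Replace each power $t^j$ in $P$ by the average of all products of $j$ distinct $D$'s. This gives an unbiased estimator of $P(t)$. Expand it in products of the centred variables $D_j-t$, which are orthogonal, and use $j!\binom nj\ge(n/e)^j$. Its second moment is then at most
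$$\sum_{j=0}^n\Big\{\frac{P^{(j)}(t)}{j!}\Big\}^2\binom nj^{-1}\lesssim1+\sum_{j\ge0}\frac{(eR^2/n)^j}{j!}\lesssim N^{1/2}.$$
The average over the $N$ pairs therefore estimates $A(x,y)$ with expected error $\lesssim(n\ell)^{-1/2}+N^{-1/4}$. When $\log N>n^{1/6}$, we have $N^{-1/4}\lesssim1/n\le(n\ell)^{-1/2}$. ∎

## References

[1] Benedicks, M. (1980). Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$. *Arkiv för Matematik* **18** 53–72.

[2] Benedicks, M. (1984). The support of functions and distributions with a spectral gap. *Mathematica Scandinavica* **55** 285–309.

[3] Boas, R. P. (1954). *Entire Functions*. Academic Press.

[4] Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

[5] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39** 1012–1041.

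[6] Chen, Y., Li, T., Bai, Y. and Lin, Z. (2026). Multi-transport distributional regression. arXiv:2601.03674.

[7] Chen, Y., Lin, Z. and Müller, H.-G. (2020). Wasserstein regression. arXiv:2006.09660.

[8] Ghodrati, L. and Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. *Biometrika* **109** 957–974. Numbering follows arXiv:2104.09418.

[9] Ghodrati, L. and Panaretos, V. M. (2022). Minimax rate for optimal transport regression between distributions. arXiv:2206.01447.

[10] Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* **64** 6672–6706.

[11] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

[12] Panaretos, V. M. and Zemel, Y. (2020). *An Invitation to Statistics in Wasserstein Space*. Springer.

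[13] Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

[14] Poltoratski, A. (2012). Spectral gaps for sets and measures. *Acta Mathematica* **208** 151–209.

[15] Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[17] Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
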